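# How small can the second coarse space of the algebraic Woodbury–GenEO preconditioner be made?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic Woodbury–GenEO preconditioner splits a symmetric positive definite matrix into symmetric subdomain matrices, and pays for their negative parts with a dense coarse problem of size $n_-$. The known bound is $n_-\le\sigma$, where $\sigma$ is the sum of the subdomain sizes minus the number of unknowns. This article studies how far the bound can be lowered by choosing the splitting. Under minimal overlap, some splitting always gives $n_-\le\min\{\sigma-w,\ 5\sigma/6\}$, where $w$ is the weight of a maximum spanning forest of the subdomain graph. Consider any planar decomposition with no cross points, even interface sizes and enough interior unknowns. There, $\sigma-w$ is the exact worst case for splitting rules that ignore the numbering and signs of the unknowns, and no rule whatsoever has a worst case below $(\sigma-w)/2$. Splittings without fill-in admit no general bound $c\sigma$ with $c<1$. For rules that ignore numbering and signs, the best general constant lies between $2/3$ and $5/6$, and it equals $5/6$ in the extension of the problem to indefinite matrices.

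## 1 Introduction

Consider a linear system $Ax=b$ with a symmetric positive definite (spd) matrix $A\in\mathbb R^{n\times n}$, and $N$ subdomains of sizes $n^s$ with restriction matrices $R^s$. Spectral coarse spaces such as GenEO are built from local symmetric positive semi-definite (spsd) matrices. These are not available when only $A$ is known; see [2, 3, 9, 13] for ways of obtaining or avoiding them. The algebraic Woodbury–GenEO (AWG) preconditioner of Spillane [17] and of Gouarin and Spillane [7] starts instead from a splitting

$$A=\sum_{s=1}^N R^{s\top}B^sR^s,\qquad B^s\text{ symmetric, possibly indefinite.}\tag{1}$$

The negative parts of the $B^s$ are assembled into an spsd matrix $A_-$. GenEO is applied to $A+A_-$, and the Woodbury identity removes $A_-$ again. The spectral bounds hold for every splitting [7]. The price is a dense second coarse space of dimension $n_-=\operatorname{rank}A_-$, for which [17] and [7, Theorem 6] give

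$$n_-\le\sigma:=\sum_{s=1}^Nn^s-n.\tag{2}$$

The splitting is far from unique, so one may ask what bound the best splitting achieves. The classical theory says when zero is possible: all spsd matrices with a given sparsity pattern are sums of spsd matrices on its cliques exactly when the pattern is chordal [1, 8]. Ranks and inertias in the chordal case are studied in [10, 11]. For non-chordal patterns, [4] measures the failure of the dual completion property by the size of an eigenvalue. The cost of AWG depends on the *number* of negative eigenvalues, and I know of no earlier sharp bound on that number for non-chordal patterns.

Four results are proved. A splitting is called *invariant* if it inherits the symmetries of $A$ under renumberings and sign changes of the unknowns that respect the subdomains. Any rule that ignores numbering and signs produces such splittings, and the rule of [17] is one.

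1. Under minimal overlap, every spd matrix has an invariant splitting with $n_-\le\min\{\sigma-w,5\sigma/6\}$ (Theorem 1). The first bound extends the elimination argument of the chordal theory. The second needs a different method, and it holds however densely the subdomains are connected.
2. For planar decompositions with enough interior unknowns, $\sigma-w$ is the worst case over invariant splittings, up to terms that count cross points and odd interfaces. Arbitrary splittings gain at most a further factor of two (Theorem 2).
3. Without fill-in, (2) is asymptotically optimal, already for two subdomains. With fill-in, and without invariance, the bound $\sigma-w$ is still asymptotically optimal on a family of planar decompositions (Theorem 3).
4. The upper bounds extend to nonsingular indefinite matrices. There, $5/6$ is the optimal constant for invariant splittings (Theorem 4).

Section 2 contains the definitions and proofs. Section 3 evaluates the bounds on standard decompositions. Section 4 lists what remains open.

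## 2 Definition of the splittings and theory

Subsection 2.1 fixes the notation. Subsection 2.2 reduces the choice of a splitting to the choice of one symmetric matrix per edge of a graph. Subsection 2.3 makes this choice in two ways and proves the upper bounds. Subsection 2.4 gives the matching lower bound for planar decompositions. Subsection 2.5 examines the roles of fill-in, invariance and definiteness.

### 2.1 Algebraic decompositions and splittings

Let $\Omega^1,\dots,\Omega^N$ cover $\{1,\dots,n\}$. A symmetric matrix $A$ is *admissible* if the cover has minimal overlap for it: whenever $A_{ij}\ne0$, some $\Omega^s$ contains both $i$ and $j$. The number of negative eigenvalues of a symmetric matrix $K$ is denoted by $\nu(K)$, and its quadratic form by $K(x)$.

**Definition 1.** Let $\mu_i$ be the number of subdomains containing $i$, so that $\sigma=\sum_i(\mu_i-1)$. The unknown $i$ is *interior* if $\mu_i=1$ and *shared* otherwise. A shared unknown is an *interface unknown* if $\mu_i=2$ and a *cross point* if $\mu_i\ge3$.

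The *subdomain graph* joins $s\neq t$ when $\Omega^s\cap\Omega^t\ne\emptyset$, by an edge of weight $|\Omega^s\cap\Omega^t|$. The largest weight of a forest in this graph is denoted by $w$.

**Definition 2.** A *splitting* of $A$ is a family $(B^s)$ satisfying (1). Let $A^s_-$ be the spsd matrix obtained from $-B^s$ by replacing its negative eigenvalues with zero. Set
$$A_-=\sum_sR^{s\top}A_-^sR^s,\qquad n_-=\operatorname{rank}A_-\le\sum_s\nu(B^s).$$
The splitting is *without fill-in* if the off-diagonal entries of each $B^s$ vanish wherever those of $A$ do.

**Definition 3.** A *relabelling* is a signed permutation matrix $Q$ whose permutation maps each $\Omega^s$ to itself. Write $Q^s=R^sQR^{s\top}$. A splitting is *invariant* if $Q^{s\top}B^sQ^s=B^s$ for all $s$ and all relabellings with $Q^\top AQ=A$.

A rule $A\mapsto(B^s(A))$ ignores numbering and signs if $B^s(Q^\top AQ)=Q^{s\top}B^s(A)Q^s$ for every relabelling. Such a rule returns invariant splittings. Conversely, choosing an invariant splitting for one matrix in each orbit defines such a rule. The rule of [17] shares each entry $A_{ij}$ equally among the subdomains containing $i$ and $j$. It ignores numbering and signs, and it creates no fill-in.

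The following fact is used several times. It follows by taking a Schur complement onto $\ker P$.

**(F)** If $P$ is spsd and the restriction of the form $K$ to $\ker P$ is nonsingular, then for large $M$ the matrix $K+MP$ is nonsingular and has as many negative eigenvalues as that restriction.

### 2.2 Reduction to edge systems

**Definition 4.** An *edge system* consists of the following data.

- A simple graph with oriented edges. Set $o_{e,s}=1$ if $s$ is the tail of $e$, and $o_{e,s}=-1$ if $s$ is its head.
- Spaces $V_e=\mathbb R^{m_e}$, of total dimension $m$.
- Symmetric matrices $C^s$ on $V^s=\bigoplus_{e\ni s}V_e$, whose assembly $C$ on $\bigoplus_eV_e$ is nonsingular.
- A group $\Gamma$ that acts orthogonally on each $V_e$ and commutes with each $C^s$.

A *shift* is a family $Z$ of real symmetric matrices $Z_e$ on $V_e$ that commute with $\Gamma$. Set
$$Z^s=\bigoplus_{e\ni s}o_{e,s}Z_e,\qquad \operatorname{cost}(Z)=\sum_s\nu(C^s+Z^s).$$

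A shift does not change the assembled matrix.

**Lemma 1.** Let $A$ be admissible and nonsingular. There is an edge system with $m=\sigma$, whose graph contains a forest $\mathcal F$ with $\sum_{e\in\mathcal F}m_e=w$, such that every shift $Z$ yields an invariant splitting with
$$\sum_s\nu(B^s)-\nu(A)\le\operatorname{cost}(Z)-\nu(C).$$

*Proof.* It may be assumed that the interior blocks $A^s_{II}$ of the subdomains are nonsingular. Otherwise, work with $A-\delta I$ for a small $\delta>0$. At the end, add to each $B^s$ the diagonal matrix with entries $\delta/\mu_i$, which does not increase $\nu(B^s)$.

Let $\Gamma$ be the group of relabellings that fix $A$, let $(B_0^s)$ be the splitting of [17], and let $\mathcal F$ be a forest of weight $w$. For a set $\alpha$ of at least two subdomains, let $\Omega_\alpha$ consist of the unknowns that belong to exactly these subdomains. If $\Omega_\alpha\neq\emptyset$, choose a spanning tree $\mathcal T_\alpha$ on $\alpha$ that contains all edges of $\mathcal F$ with both ends in $\alpha$. Give each edge of $\mathcal T_\alpha$ its own copy of $\Omega_\alpha$:
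$$V_e=\bigoplus_{\alpha:\ e\in\mathcal T_\alpha}\mathbb R^{\Omega_\alpha}.$$
Then $m=\sum_\alpha(|\alpha|-1)|\Omega_\alpha|=\sigma$, and $m_e=|\Omega^s\cap\Omega^t|$ for $e=st\in\mathcal F$.

The extended subdomain $s$ consists of its interior unknowns and of $V^s$. Let $E^s$ map $\mathbb R^{n^s}$ into it by duplicating unknowns, and let $F^s$ map back by averaging the copies. Then $F^sE^s=I$, and $E^sF^s$ is an orthogonal projector. Define
$$\widetilde B^s=F^{s\top}B_0^sF^s+M(I-E^sF^s).$$
Each $\mathcal T_\alpha$ is connected, so the penalties all vanish exactly when all copies of each unknown agree. On that subspace the assembled form $\widetilde A$ equals $A$. By (F), for large $M$, $\widetilde A$ is nonsingular and $\nu(\widetilde A)=\nu(A)$.

Let $C^s$ be the Schur complement of $\widetilde B^s$ onto $V^s$. Then $C$ is nonsingular, and $\nu(A)=\sum_s\nu(A^s_{II})+\nu(C)$. Given $Z$, extend $Z^s$ by zero to the interior and put $B^s=E^{s\top}(\widetilde B^s+Z^s)E^s$. This is a splitting of $A$, and
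$$\nu(B^s)\le\nu(A^s_{II})+\nu(C^s+Z^s).$$
The group $\Gamma$ preserves each $\Omega_\alpha$ and acts in the same way on all its copies. Every step commutes with this action, so the splitting is invariant. ∎

### 2.3 Two choices of the shift

The first choice is the elimination used for chordal patterns [1, 8], applied along a forest.

**Lemma 2.** For every forest $\mathcal F$ in an edge system, some shift satisfies $\operatorname{cost}(Z)\le\nu(C)+m-\sum_{e\in\mathcal F}m_e$.

*Proof.* Root the trees of $\mathcal F$ and put $Z_e=0$ for $e\notin\mathcal F$. Visit the non-root vertices from the leaves upward. At a vertex $s$ with parent edge $e$, all $Z_f$ with $f\ni s$ and $f\ne e$ are known. Choose $Z_e$ so that the Schur complement of $C^s-\delta I+Z^s$ onto $V_e$ is zero. This matrix then has nullity $m_e$, and $Z_e$ commutes with $\Gamma$.

For large $\delta$, all pivot blocks in this process are negative definite, as are the contributions passed to the parents. By induction, the determinants of the pivots are nonzero rational functions of $\delta$. The process is therefore defined for all but finitely many $\delta$. Take $\delta>0$ so small that $C-2\delta I$ has the inertia of $C$.

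The matrix $\bigoplus_s(C^s-\delta I+Z^s)$ has order $2m$. On vectors whose two copies of each $V_e$ agree, its form is $C-2\delta I$. It thus has at least $m-\nu(C)$ positive eigenvalues, and at least $\sum_{e\in\mathcal F}m_e$ zero eigenvalues. This bounds the number of negative ones as claimed. Adding $\delta I$ back does not increase that number. ∎

If the graph is dense, a forest carries only a small part of $m$. The second choice uses all edges. Its proof relies on an extremal inequality of Selberg and Vaaler [18], for which a short argument is included.

**Lemma 3.** For each integer $g\ge2$ there is a polynomial $p$ of degree at most $g-1$, with $p(0)=0$, such that
$$-\arg(1+z)\le\frac{\pi}{2g}+\operatorname{Re}p(z)\qquad(|z|<1).$$

*Proof.* The bounded harmonic function $-\arg(1-z)$ has boundary values $f(\theta)=(\pi-\theta)/2$ for $0<\theta<2\pi$. It suffices to find a trigonometric polynomial $q\ge f$ of degree at most $g-1$ and mean $\pi/(2g)$. The claim then follows by taking Poisson integrals and replacing $z$ with $-z$.

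Let $\theta_k=2\pi k/g$. Define $q$ by $q(0)=\pi/2$, together with $q=f$ and $q'=f'$ at $\theta_1,\dots,\theta_{g-1}$. These $2g-1$ conditions determine $q$, because a nonzero trigonometric polynomial of degree at most $g-1$ has at most $2g-2$ zeros per period.

Put $r=q-f$ on $[0,2\pi]$. The trigonometric polynomial $r'$ vanishes at $\theta_1,\dots,\theta_{g-1}$, and once in each of the $g-1$ intervals $(\theta_{k-1},\theta_k)$ by Rolle's theorem. These are all its zeros, and they are simple. Since $r(2\pi)=\pi>0$, the sign of $r'$ is positive after $\theta_{g-1}$. The signs alternate, so $\theta_1,\dots,\theta_{g-1}$ are the only interior local minima of $r$. As $r$ vanishes there and at $0$, it follows that $r\ge0$. Finally, the mean of $q$ is $g^{-1}\sum_{k=0}^{g-1}q(\theta_k)=\pi/(2g)$. ∎

Let $\mathcal H$ be the convex set of complex symmetric matrices, of a given order, with positive definite imaginary part. Their eigenvalues lie in the open upper half-plane. For $K\in\mathcal H$, let $\operatorname{Arg}K$ be the sum of the arguments of the eigenvalues, each taken in $(0,\pi)$. This is the imaginary part of a holomorphic branch of $\log\det K$. Three properties are needed.

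- **(a)** $\operatorname{Arg}(P^\top KP)=\operatorname{Arg}K$ for real invertible $P$. Both sides are continuous arguments of $\det K$, and they agree at $K=\mathrm iI$.
- **(b)** If $K$ tends to a real nonsingular matrix $K_0$, then $\operatorname{Arg}K\to\pi\nu(K_0)$.
- **(c)** If $\operatorname{Im}K\succeq\delta I$, then $\|K^{-1}\|\le1/\delta$, and every Schur complement $\Sigma$ of $K$ has $\operatorname{Im}\Sigma\succeq\delta I$. Indeed, $x^*\Sigma x=v^*Kv$ for an extension $v$ of $x$.

The next proof replaces the shifts by complex Robin impedances. The scattering and exchange operators are those of optimized Schwarz methods (see [5]). The determinant identity is of the type used for quantum graphs [12], and the averaging over Cauchy variables goes back to Lloyd [14].

**Lemma 4.** Every edge system has a shift with $\operatorname{cost}(Z)\le\nu(C)+5m/6$.

*Proof.* Fix $\delta>0$ and put $L^s=C^s+\mathrm i\delta I$.

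*Step 1: impedances that are matched at one end of each edge.* Consider families of complex symmetric matrices $T_e=X_e+\mathrm iY_e$ that commute with $\Gamma$ and satisfy
$$Y_e\succeq\delta I,\qquad \|T_e\|\le\max_s\big(\|L^s\|+\|L^s\|^2/\delta\big).$$
They form a nonempty compact convex set. Put $T_{e,s}=o_{e,s}X_e+\mathrm iY_e$ and $T^s=\bigoplus_{e\ni s}T_{e,s}$.

For an edge $e$ with head $s$, let $\Sigma_e(T)$ be the Schur complement onto $V_e$ of $L^s+T^s$, with the block $T_{e,s}$ omitted. By (c), the map $T\mapsto\Sigma(T)$ sends the set continuously into itself. Brouwer's theorem gives a fixed point. For this $T$, and $s$ the head of $e$,
$$\big[(L^s+T^s)^{-1}\big]_{ee}=(T_e-\overline{T_e})^{-1}=(2\mathrm iY_e)^{-1}.\tag{3}$$

*Step 2: two traces vanish.* On the $2m$-dimensional space $\bigoplus_sV^s$, let $L$, $\widehat X$ and $\widehat Y$ be block diagonal, with blocks $L^s$, $o_{e,s}X_e$ and $Y_e$ respectively. Define
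$$K=\widehat Y^{-1/2}(L+\widehat X)\widehat Y^{-1/2}\in\mathcal H,\qquad S=(K-\mathrm iI)(K+\mathrm iI)^{-1}=I-2\mathrm i(K+\mathrm iI)^{-1}.$$
Then $\|S\|<1$, and $S$ is block diagonal with respect to the vertices. By (3), its diagonal block for $V_e$ at the head of $e$ is zero.

Let $\Pi$ exchange the two copies of each $V_e$, and let $z_1,\dots,z_{2m}$ be the eigenvalues of $\Pi S$. The graph has no loops, so $\operatorname{tr}(\Pi S)=0$. It has no multiple edges, so
$$\operatorname{tr}\big((\Pi S)^2\big)=2\sum_{e=st}\operatorname{tr}\big(S^s_{ee}S^t_{ee}\big)=0.$$
Thus $\sum_jz_j=\sum_jz_j^2=0$. Lemma 3 with $g=3$ gives
$$-\sum_j\arg(1+z_j)\le\frac{\pi m}{3}.\tag{4}$$

*Step 3: a determinant identity.* Let $P=(I+\Pi)/2$, and let $K_c$ be the compression of $K$ to the range of $P$. Then
$$(I+\Pi S)(K+\mathrm iI)=2PK+2\mathrm i(I-P).$$
The right side is block triangular with respect to $P$. Hence
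$$\det(I+\Pi S)\det(K+\mathrm iI)=4^m\,\mathrm i^m\det K_c.$$
Taking arguments,
$$\operatorname{Arg}(K+\mathrm iI)=\frac{\pi m}2+\operatorname{Arg}K_c-\sum_j\arg(1+z_j).\tag{5}$$
There is no extra multiple of $2\pi$, because both sides are continuous in $K\in\mathcal H$ and agree at $K=\mathrm iI$.

The matrices $X_e$ cancel in $K_c$, which is therefore congruent over the reals to $C+2\mathrm i\delta I$. By (a), (4) and (5),
$$\frac1\pi\sum_s\operatorname{Arg}(L^s+T^s)\le\frac{5m}6+\frac1\pi\operatorname{Arg}(C+2\mathrm i\delta I).\tag{6}$$

*Step 4: back to real shifts.* Let $c_e$ be independent standard Cauchy variables, and put $Z_e=X_e+c_e(Y_e+\delta I)$. At a vertex $s$, consider
$$\phi(\zeta)=\operatorname{Arg}\Big(C^s+\bigoplus_{e\ni s}\big(o_{e,s}X_e+\zeta_e(Y_e+\delta I)\big)\Big),\qquad\operatorname{Im}\zeta_e>0.$$
This function is bounded, and harmonic in each $\zeta_e$. Its value at $\zeta_e\equiv\mathrm i$ is $\operatorname{Arg}(L^s+T^s)$.

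The variables $o_{e,s}c_e$, for $e\ni s$, are independent and standard Cauchy. By the Poisson formula, the expectation of $\phi$ at $\zeta_e=o_{e,s}c_e+\mathrm i\eta$ equals its value at $\zeta_e\equiv(1+\eta)\mathrm i$. The matrix $C^s+Z^s$ is almost surely nonsingular, since its determinant is a nonzero polynomial in the $c_e$. Letting $\eta\to0$ and using (b) gives
$$\pi\,\mathbb E\,\nu(C^s+Z^s)=\operatorname{Arg}(L^s+T^s).$$

Some shift therefore has cost at most the right side of (6). That side tends to $5m/6+\nu(C)$ as $\delta\to0$. The cost is an integer, so a small enough $\delta$ proves the lemma. ∎

Lemmas 1, 2 and 4 together give the upper bound.

**Theorem 1.** Every admissible nonsingular symmetric matrix has an invariant splitting with
$$\sum_s\nu(B^s)\le\nu(A)+\min\{\sigma-w,\ 5\sigma/6\}.$$
In particular, every admissible spd matrix has an invariant splitting with
$$n_-\le\min\{\sigma-w,\ 5\sigma/6\}.$$

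**Remark 1 (Cost of the splittings).** Lemma 2 requires one sweep of Schur complements along a forest, which is sequential in the depth of the forest. Lemma 4 is an existence result, as it uses a fixed point. Both splittings may have dense blocks on the shared unknowns. Theorem 3 shows that fill-in cannot be avoided.

### 2.4 The lower bound for planar decompositions

The lower bounds use the following assumption. It holds when subdomains are large compared with their overlaps.

**(I)** Every subdomain has at least as many interior unknowns as shared ones.

Its purpose is to make the negative eigenvectors of different subdomains linearly independent.

**Lemma 5.** Assume (I). Let $C$ be an spd matrix on the shared unknowns, assembled from symmetric local matrices $C^s$. There is an admissible spd matrix $A$ such that every splitting of $A$ has
$$n_-=\sum_s\nu(\widehat C^s)$$
for some splitting $(\widehat C^s)$ of $C$. If the splitting of $A$ is invariant, then the $\widehat C^s$ are fixed by every relabelling of the shared unknowns that fixes all the $C^s$.

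*Proof.* In subdomain $s$, match the shared unknowns $x^s$ with equally many interior unknowns $y^s$. Let $A$ be the matrix of the form
$$\sum_s\big(C^s(x^s)+|y^s-x^s|^2\big),$$
extended by the identity on the remaining unknowns. It is admissible and spd. The rows of $B^s$ that belong to interior unknowns are dictated by $A$. Hence, apart from an identity block,
$$B^s=\begin{pmatrix}\widehat C^s+I&-I\\-I&I\end{pmatrix},$$
where $(\widehat C^s)$ splits $C$.

Diagonalizing $\widehat C^s$ reduces $B^s$ to blocks $\begin{pmatrix}c+1&-1\\-1&1\end{pmatrix}$. Such a block has a negative eigenvalue exactly when $c<0$. It then has only one, and the eigenvector has a nonzero interior component. So $\nu(B^s)=\nu(\widehat C^s)$, and restriction to the interior is injective on the negative eigenspace of $B^s$. The interiors are disjoint, so these eigenspaces are independent in $\mathbb R^n$. Their sum is the range of $A_-$.

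A relabelling that fixes all the $C^s$ extends to one that fixes $A$, by acting on each $y^s$ as on $x^s$. This proves the last claim. ∎

Let the *interface graph* $\mathcal G$ have an edge $e=st$ whenever $s$ and $t$ share $m_e>0$ interface unknowns. Let $n_{\rm odd}$ be the number of edges with $m_e$ odd, and let $\sigma_\times=\sum_{\mu_i\ge3}(\mu_i-1)$.

**Theorem 2.** Assume (I), and that $\mathcal G$ is planar. Put $\beta=\sigma-w-\sigma_\times-n_{\rm odd}$. There is an admissible spd matrix for which every invariant splitting has $n_-\ge\beta$, and every splitting has $n_-\ge\beta/2$.

In particular, if there are also no cross points and all $m_e$ are even, then
$$\max_{A\text{ admissible, spd}}\ \ \min_{\text{invariant splittings}}\ n_-=\sigma-w.$$

The construction combines two familiar objects. One is the signed area of a polygon, a discrete version of the null Lagrangian $\det\nabla\psi$. The other is a magnetic phase on each edge, as in [6]. The phases make the assembled matrix positive definite. An invariant splitting cannot detect them, and so it must pay for each face of the graph.

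*Proof.* *Step 1: layers.* Draw $\mathcal G$ in the plane and orient its edges. On the edge $e$, group $2k_e$ unknowns into complex numbers $x_{e,1},\dots,x_{e,k_e}$, where $k_e=\lfloor m_e/2\rfloor$. For $j\ge1$, let $\mathcal G_j$ be the subgraph with all vertices and with the edges for which $k_e\ge j$. Let $b$ be the total number of bounded faces of the $\mathcal G_j$.

By Euler's formula, $b$ equals $\sum_ek_e$ minus the sum of the sizes of spanning forests of the $\mathcal G_j$. These forests can be chosen nested. The sum of their sizes is then the $k$-weight of a single forest, which is at most $w/2$. Therefore
$$2b\ge2\sum_ek_e-w=\beta.\tag{7}$$

*Step 2: the area form.* Fix $j$. A *flow* $u$ assigns a complex number $u_{e,s}$ to each end of each edge of $\mathcal G_j$. At a vertex $s$, list these numbers counterclockwise as $u_1,\dots,u_d$, and put
$$\operatorname{div}^su=\sum_ku_k,\qquad a^s(u)=\sum_{k<l}\operatorname{Im}(\overline{u_k}u_l),\qquad a=\sum_sa^s.$$
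A flow is *balanced* if all its divergences vanish. Its jump on $e=st$ is $[u]_e=u_{e,s}+u_{e,t}$. A *circulation* is a balanced flow without jumps.

If $u$ is balanced, write $u_k=p_k-p_{k-1}$ with $p_0=p_d$. Then $a^s(u)=\sum_k\operatorname{Im}(\overline{p_{k-1}}\,p_k)$. Expanding, for a second balanced flow $v$,
$$a^s(u+v)=a^s(u)+a^s(v)+\sum_k\operatorname{Im}\big(\overline{(p_{k-1}+p_k)}\,v_k\big).\tag{8}$$

Let $\ell(e)$ and $r(e)$ be the faces to the left and right of $e$. By planarity, the circulations are exactly the flows
$$u_{e,s}=o_{e,s}(\psi_{\ell(e)}-\psi_{r(e)}),$$
where $\psi$ is a uniquely determined function on the faces that vanishes on the outer face. For such a flow, the $p_k$ can be taken to be the values of $\psi$ around $s$. The two contributions of each edge to $a(u)$ then cancel. With (8), this gives, for every balanced $v$,
$$a(u)=0,\qquad a(u+v)=a(v)+\sum_e\operatorname{Im}\big(\overline{(\psi_{\ell(e)}+\psi_{r(e)})}\,[v]_e\big).\tag{9}$$

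*Step 3: phases make the area positive.* For real numbers $\theta_e$ and a face $f$, put
$$\Phi_f=\sum_{\ell(e)=f}\theta_e-\sum_{r(e)=f}\theta_e.$$
Choose $\theta$ so that $\Phi_f=1$ on every bounded face of $\mathcal G$. To do so, send one unit from each bounded face to the outer face in the connected dual graph. A bounded face of $\mathcal G_j$ is obtained by merging bounded faces of $\mathcal G$, so it has $\Phi_f\ge1$. The same $\theta$ thus serves all layers.

For $\eta>0$, associate with $x=(x_{e,j})_e$ the flow $u(x)$ given by
$$u_{e,\rm tail}=e^{\mathrm i\eta\theta_e}x_{e,j},\qquad u_{e,\rm head}=-x_{e,j}.\tag{10}$$
Suppose that $u=u(x)$ is balanced and $|x|=1$. Write $u=u^0+v$, where $u^0$ is the orthogonal projection onto the circulations. Let $\psi$ be the potential of $u^0$. Then
$$[v]_e=[u]_e=\mathrm i\eta\theta_ex_{e,j}+O(\eta^2).$$
The jump map is injective on balanced flows orthogonal to the circulations, so $|v|=O(\eta)$. It follows that $x_{e,j}=\psi_{\ell(e)}-\psi_{r(e)}+O(\eta)$, and that $|\psi|$ is bounded above and away from zero for small $\eta$. By (9),
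$$a(u)=\eta\sum_e\theta_e\big(|\psi_{\ell(e)}|^2-|\psi_{r(e)}|^2\big)+O(\eta^2)=\eta\sum_f\Phi_f|\psi_f|^2+O(\eta^2).$$
All constants are independent of $x$. Hence there are $\eta,\varepsilon>0$ such that, in every layer, $a(u(x))>\varepsilon|u(x)|^2$ whenever $x\ne0$ and $u(x)$ is balanced.

*Step 4: the matrix.* Let $C^s$ be the sum over the layers of the forms
$$a^s(u)-\varepsilon\sum_{e\ni s}|u_{e,s}|^2+M|\operatorname{div}^su|^2,\qquad u=u(x).$$
Extend it by the identity on the shared unknowns that were not grouped. By Step 3 and (F), the assembled matrix $C$ is spd for large $M$. Let $A$ be given by Lemma 5.

Multiplying all $x_{e,j}$ by $\mathrm i$ is a relabelling of the real unknowns, and it fixes each $C^s$.

*Step 5: counting negative directions.* Take a splitting $(\widehat C^s)$ of $C$ and restrict its forms to the grouped unknowns. This does not increase $\nu$. Two unknowns on different edges lie together in at most one subdomain. The restricted forms are therefore $C^s+\bigoplus_{e\ni s}o_{e,s}Z_e$, for real quadratic forms $Z_e$ on $\mathbb C^{k_e}$.

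Let $\mathcal K$ be the direct sum of the spaces of circulations of the layers. Its real dimension is $2b$. For $u\in\mathcal K$, define local vectors $x^s$ by inverting (10) separately at each vertex. The map $u\mapsto(x^s)_s$ is injective. If $\xi_e\in\mathbb C^{k_e}$ is the value at the head of $e$, then the value at the tail is $e^{-\mathrm i\eta\theta_e}\xi_e$. By (9),
$$\sum_s\widehat C^s(x^s)=-\varepsilon|u|^2+q(u),\qquad q(u)=\sum_e\big(Z_e(e^{-\mathrm i\eta\theta_e}\xi_e)-Z_e(\xi_e)\big).\tag{11}$$

If the splitting of $A$ is invariant, then $Z_e(\mathrm i\xi)=Z_e(\xi)$. A real quadratic form with this property is Hermitian, so it is unchanged by every phase. Then $q=0$, the form (11) is negative definite on $\mathcal K$, and $n_-\ge2b$.

In general, write $Z_e=Z_e'+Z_e''$, with $Z'_e(\mathrm i\xi)=Z'_e(\xi)$ and $Z''_e(\mathrm i\xi)=-Z''_e(\xi)$. Only the $Z_e''$ contribute to $q$, so $q(\mathrm iu)=-q(u)$. Thus $q$ has equally many positive and negative eigenvalues, and $q\le0$ on a subspace of dimension at least $b$. The form (11) is negative definite there, so $n_-\ge b$.

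Now (7) gives both lower bounds, and Theorem 1 gives the equality. ∎

**Remark 2.** The matrix is sparse. If there are no cross points and $\mathcal G$ has maximum degree $\Delta\ge1$, each row has at most $4\Delta$ nonzero entries, whatever the interface sizes.

### 2.5 Fill-in, invariance and definiteness

The next theorem does not assume invariance. It rests on a dimension count known in factor analysis as the Ledermann bound [16].

**Lemma 6.** For every $k\ge1$ there are a symmetric $k\times k$ matrix $W$ and $\delta>0$ such that, for every diagonal $D$,
$$\nu(W+\delta I+D)+\nu(-W+\delta I-D)\ge k-\sqrt{2k}.$$

*Proof.* Let $z$ be the least integer above $\sqrt{2k}$. Symmetric matrices of nullity at least $z$ form a set of codimension $z(z+1)/2>k$. Adding diagonal matrices lowers the codimension by at most $k$. So there is a $W$ none of whose principal submatrices can be given nullity at least $z$ by changing its diagonal.

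It suffices to find $\delta$ such that $W+D$ always has fewer than $z$ eigenvalues in $[-\delta,\delta]$. If there were none, there would be diagonal matrices $D_l$ and $k\times z$ matrices $U_l$ with orthonormal columns such that $(W+D_l)U_l\to0$. Along a subsequence, $U_l\to U$, and each entry of $D_l$ converges in $[-\infty,\infty]$.

Let $J$ be the set of indices with a finite limit, and let $D_J$ be that limit. Since $D_lU_l$ is bounded, the rows of $U$ outside $J$ vanish. Thus $(W_{JJ}+D_J)U_J=0$ with $U_J$ of rank $z$, a contradiction. ∎

**Theorem 3.** Let $k\ge2$.

(i) There are a decomposition into two subdomains, with $\sigma=w=k$, and an admissible spd matrix for which every splitting without fill-in has $n_-\ge\sigma-\sqrt{2\sigma}$.

(ii) There are a decomposition with planar subdomain graph, $\sigma=2k$ and $\sigma-w=k-1$, and an admissible spd matrix for which every splitting has $n_-\ge k-\sqrt{2k}$.

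*Proof.* Put $C^1=W+\delta I$ and $C^2=-W+\delta I$, as in Lemma 6.

(i) Take shared unknowns $x\in\mathbb R^k$ and interior unknowns $y^1,y^2\in\mathbb R^k$. For $d>\|W\|+\delta$, let $A$ be the matrix of
$$\sum_{s=1}^2\Big(d|x|^2+2x^\top y^s+y^{s\top}(dI-C^s)^{-1}y^s\Big).$$
Its interior blocks are spd, and its Schur complement onto $x$ is $2\delta I$. So $A$ is spd.

Without fill-in, the shared blocks of $B^1$ and $B^2$ are $dI+D$ and $dI-D$ for a diagonal $D$. The local Schur complements are $C^1+D$ and $C^2-D$. Lemma 6 gives $\nu(B^1)+\nu(B^2)\ge k-\sqrt{2k}$. A nonzero vector common to the two negative eigenspaces would be supported in the overlap and would satisfy $A(x)<0$. There is no such vector, so $n_-=\nu(B^1)+\nu(B^2)$.

(ii) Subdomains 1 and 2 have shared unknowns $x,x'\in\mathbb R^k$ and carry the forms $C^1(x)$ and $C^2(x')$. For each $i\le k$, a further subdomain contains $x_i$ and $x_i'$ and carries $M(x_i-x_i')^2$. The subdomain graph is $K_{2,k}$, and $w=k+1$. By (F), the assembled form is positive definite for large $M$. Add interior unknowns and apply Lemma 5.

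A splitting adds diagonal matrices $D$ and $D'$ to $C^1$ and $C^2$. It subtracts $D_{ii}x_i^2+D'_{ii}x_i'^2$ in the $i$-th further subdomain. Let $J=\{i:D_{ii}+D'_{ii}>0\}$. Each further subdomain indexed by $J$ has the negative direction $x_i=x'_i=1$. On vectors that vanish on $J$, the form $C^2+D'$ is at most $C^2-D$. Hence $\nu(C^2+D')\ge\nu(C^2-D)-|J|$. Summing over all subdomains and applying Lemma 6 gives the bound. ∎

Finally, the constant produced by Lemma 3 is the right one for the general statement of Theorem 1.

**Theorem 4.** For every $N\ge4$ with $N\equiv0,3,4,7\pmod{12}$, there are a decomposition with $\sigma=N(N-1)$ and an admissible nonsingular symmetric matrix for which every invariant splitting satisfies
$$\sum_s\nu(B^s)\ge\nu(A)+\frac56\sigma-4N.$$

*Proof.* For these $N$, the complete graph $K_N$ triangulates an orientable surface of genus $\gamma=(N-3)(N-4)/12$ [15]. Let $E=N(N-1)/2$, so that $\gamma\le E/6$. Place one complex unknown $x_e$, that is two real ones, on each edge. Put $u_{e,s}=o_{e,s}x_e$, and define $a^s$ from the cyclic orders of the embedding. Let $A$ be the matrix of $a(u)+\delta|u|^2$, for a small $\delta>0$ that makes it nonsingular. Until the last line, dimensions and eigenvalues are counted over $\mathbb C$.

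Identity (9) holds on the surface for every circulation that comes from a face potential. These circulations therefore lie in the radical of $a$ restricted to all circulations, and they have codimension $2\gamma$ there. The circulations have codimension $N-1$ in $\mathbb C^E$. So $a$ has rank at most $2\gamma+2(N-1)$. Its Hermitian matrix is purely imaginary, hence has a symmetric spectrum. Thus $A$ has at most $\gamma+N$ negative eigenvalues.

Multiplication by $\mathrm i$ is a relabelling that fixes $A$. In an invariant splitting, the local matrices are therefore $G+\operatorname{diag}(t_{e,s})$ in the variables $u$. Here $G$ is the Hermitian matrix of $a^s$, and $t_{e,s}=\delta+o_{e,s}z_e$ with $z_e$ real. The entries of $G$ are $-\mathrm i/2$ above the diagonal and $\mathrm i/2$ below it. So $G+\frac{\mathrm i}2\mathbf 1\mathbf 1^\top$ is triangular, with diagonal entries $\mathrm i/2$.

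Suppose that $G_t=G+\operatorname{diag}(t_{e,s})$ is nonsingular. For $0\le\rho\le1/2$, the eigenvalues of $G_t+\mathrm i\rho\mathbf 1\mathbf 1^\top$ lie in the closed upper half-plane. Their product is
$$\det G_t\,\big(1+\mathrm i\rho\,\mathbf 1^\top G_t^{-1}\mathbf 1\big)\neq0.$$
The sum of their arguments, taken in $[0,\pi]$, thus varies continuously and by less than $\pi/2$. Comparing $\rho=0$ with $\rho=1/2$ gives
$$\nu(G_t)\ge\frac1\pi\sum_{e\ni s}\arg(t_{e,s}+\mathrm i/2)-\frac12.$$
For singular $G_t$, the same inequality follows by adding a positive multiple of $I$ that tends to zero.

The two arguments belonging to one edge sum to at least $\pi-4\delta$. For small $\delta$, the local matrices therefore have at least $E-N$ negative eigenvalues in total. Doubling to return to real counts,
$$\sum_s\nu(B^s)-\nu(A)\ge2(E-\gamma-2N)\ge\tfrac56\sigma-4N.\qquad∎$$

## 3 Illustration

Table 1 evaluates Theorem 2 on decompositions that satisfy (I), have no cross points, and have the same even number $m_0$ of unknowns on each interface. The third column is the exact worst case over invariant splittings. The worst case over all splittings is at least half of it.

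| Subdomain graph | Bound (2) | Exact worst case $\sigma-w$ | Ratio for large $N$ |
|---|---|---|---|
| Chain | $(N-1)m_0$ | $0$ | $0$ |
| Ring | $Nm_0$ | $m_0$ | $0$ |
| $q\times q$ grid, $N=q^2$ | $2q(q-1)m_0$ | $(q-1)^2m_0$ | $1/2$ |
| Planar triangulation | $(3N-6)m_0$ | $(2N-5)m_0$ | $2/3$ |

*Table 1: The bound of [17] and the best possible bound for invariant splittings.*

The last row describes, up to boundary terms, a plane partition in which subdomains meet three at a time. Cross points and odd interfaces leave a gap of $\sigma_\times+n_{\rm odd}$ between Theorems 1 and 2. For a fixed plane partition with a fixed number of unknowns per cross node, this gap stays bounded as the mesh is refined, while $\sigma$ grows.

Planarity cannot be removed from Theorem 2. For the complete graph with equal interfaces and no cross points, $\sigma-w=(1-2/N)\sigma$. This exceeds the bound $5\sigma/6$ as soon as $N\ge13$.

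Table 2 collects the consequences for the smallest constant $c$ such that $n_-\le c\sigma$ can be achieved for all decompositions and all admissible spd matrices.

| Splittings allowed | Best constant | Lower bound from |
|---|---|---|
| Without fill-in | $c=1$ | Theorem 3(i) |
| Invariant | $2/3\le c\le5/6$ | Theorem 2 |
| All | $1/2\le c\le5/6$ | Theorem 3(ii) |

*Table 2: How far (2) can be improved uniformly.*

## 4 Conclusion

The bound (2) can always be lowered by a constant factor, at the price of fill-in. No choice of splitting can lower it by more than a constant factor in general. For planar decompositions with enough interior unknowns, no cross points and even interfaces, the best bound for rules that ignore numbering and signs is exactly $\sigma-w$. One elimination sweep attains it.

Two gaps remain. For spd matrices, the best general constant is not determined, and Theorem 4 shows that an improvement of $5/6$ for invariant splittings must use definiteness. Without invariance, the worst case on a given planar decomposition is determined only within a factor of two.

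The lower bounds concern exact splittings of the form (1), and the matrices that attain them are not claimed to come from a particular PDE. The effect of the new splittings on the size of the first coarse space was not studied.
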